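# Counting the belief networks that low order independence tests can tell apart

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning algorithm restricted to independence tests of order at most $k$ sees only a list of low order d-separation statements. We ask how many such lists exist and what a typical one reveals. For every fixed $k\ge1$ we determine their number on $n$ variables up to a factor $1+o(1)$, with and without a known ordering of the variables. Almost every list identifies its network up to Markov equivalence. That network consists of childless nodes placed below a dag whose moral graph has maximum degree at most $k$. The binary logarithm of the number of lists is $n^2/4+\frac12\rho(k)\,n\log n+O(n\log\log n)$, where $\rho(k)=\sqrt k+O(1)$ is an explicit rational number.

## 1. Introduction

The structure of a belief network is a directed acyclic graph (dag) that encodes conditional independence statements. It can be learned by testing these statements, but tests with large conditioning sets are expensive and unreliable. It therefore matters how much can be learned from the tests of low order alone.

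De Campos and Huete [2] built an algorithm around this idea. Starting from an ordering of the variables and all the statements of order zero and one, they discard some arrows and certify others. An arrow is *fixed* when its deletion would create a false low order statement. In their experiment with exact tests, this rule fixed every arrow of the Alarm network. They motivate their approach by the expressiveness of low order statements, but do not measure it. This suggests the following question:

*How many networks can be told apart by tests of order at most $k$, and what does a typical network with all its arrows fixed look like?*

We answer both parts asymptotically, for each fixed $k\ge1$. They are linked, because every possible outcome of the tests is produced by a network whose arrows are all fixed.

Sections 1.1 and 1.2 give notation and earlier work. Section 2 states the main theorem and the propositions leading to it. Section 3 works out some particular cases, and Section 4 discusses the scope of the result. All proofs are in Appendix A.

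### 1.1. Preliminaries

Let $U$ be a set of $n$ labelled nodes. For a dag $G$ on $U$, $\mathrm{Pa}(x)$ is the parent set of $x$, and $G[A]$ is the subgraph induced by $A$. A node counts as its own ancestor and descendant. Logarithms are binary, and implicit constants may depend on $k$.

**Definition 1.1.** A walk in $G$, which may traverse arrows in either direction, is *opened* by $Z$ if each inner node has a descendant in $Z$ whenever the walk meets it head to head, and lies outside $Z$ whenever the walk meets it otherwise. Distinct nodes $x,y\notin Z$ are *d-separated* by $Z$, written $\langle x,y\mid Z\rangle_G$, if $Z$ opens no walk between them.

**Definition 1.2.** The *$k$-list* $I_k(G)$ is the set of statements $\langle x,y\mid Z\rangle_G$ with $|Z|\le k$.

The *moral graph* of a dag joins two nodes when they are adjacent or have a common child. The *pattern* of a dag is its skeleton together with its *v-structures*, the triples $x\to z\leftarrow y$ with $x,y$ nonadjacent. We use the following standard facts.

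- A shortest opened walk between $x$ and $y$ repeats no node. Each of its nodes is an ancestor of a node in $\{x,y\}\cup Z$.
- $\langle x,y\mid Z\rangle_G$ holds if and only if $Z$ separates $x$ from $y$ in the moral graph of the dag induced by these ancestors [9].
- Two nonadjacent nodes are d-separated by the parents of whichever comes later in a topological ordering.
- Two dags are *Markov equivalent*, that is, have the same d-separations of all orders, if and only if they have the same pattern [13].

We treat two settings. In the *free* setting every dag on $U$ is *admissible*. In the *ordered* setting, which is that of [2], an ordering $\theta$ is given, and only arrows and dags that agree with it are admissible. In that setting a pattern determines its dag. The numbers of distinct $k$-lists of admissible dags are denoted by $N_k(n)$ and $N_k^\theta(n)$, respectively.

### 1.2. Counting dependency models

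Gillispie and Perlman [5] enumerated Markov equivalence classes for small $n$, and Schmid and Sly [11] studied their number asymptotically. There are $2^{n^2/2+O(n\log n)}$ of them.

At the other extreme, Textor, Idelberger and Liśkiewicz [12] showed that every list of marginal independences of a dag is realized by a dag with no directed path of length two. They used this to count such lists up to isomorphism. Their characterization gives $\log N_0(n)=n^2/4+O(n)$.

For $k\ge1$, Wienöbst and Liśkiewicz [14] represent all dags with a given $k$-list. Kocaoglu [7] calls these dags *$k$-Markov equivalent* and characterizes the relation graphically. Thus $N_k(n)$ is the number of $k$-Markov equivalence classes. These works describe individual classes. We know of no earlier asymptotic formula for their number when $k\ge1$.

Our theorem is modelled on Kleitman and Rothschild's description of almost all partial orders [6]. The quadratic term $n^2/4$ is familiar from that work and from triangle-free graphs. The use of regularity for counting comes from Erdős, Frankl and Rödl [3]. The passage from approximate to exact structure follows the general strategy of works such as [1], and we phrase it through the incompressibility method [10].

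## 2. Counting the lists of low order independences

### 2.1. Outline of the result

Fix $k\ge1$. Call a dag *thin* if its moral graph has maximum degree at most $k$. This property depends only on the pattern. Call $G$ *two-layered* if $U=A\cup B$ is a partition, $G[A]$ is thin, and the nodes of $B$ have no children. The number of parents of a node of $B$ is unrestricted.

Let $M_k(a)$ and $M_k^\theta(a)$ count the patterns of thin admissible dags on $a$ nodes in the two settings. When an argument applies to both settings, we write simply $N$ and $M$.

For integers $m\ge1$, put
$$h(m)=\min\Big\{\sum_{i=1}^m\frac1{r_i+1}\ :\ r_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^m r_i=k\Big\}.$$
Let $j$ be the positive integer with $j(j-1)\le k<j(j+1)$, and define
$$\rho(k)=j-1+\frac{1-h(j)}{h(j+1)-h(j)},\qquad \gamma=\prod_{i\ge1}(1-2^{-i})^{-1}=3.4627\ldots$$

**Theorem 1.** *Fix $k\ge1$ and let $n\to\infty$.*

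*(a) The numbers of $k$-lists satisfy*
$$N_k(n)\sim\sum_{a=0}^n\binom na M_k(a)\,2^{a(n-a)},\qquad N_k^\theta(n)\sim\gamma\sum_{a=0}^n M_k^\theta(a)\,2^{a(n-a)}.$$

*(b) In either setting, for all but a fraction $o(1)$ of the $k$-lists, the admissible dags having that list are two-layered and Markov equivalent to one another. In the ordered setting there is just one such dag.*

*(c) In either setting,*
$$\log N(n)=\frac{n^2}4+\frac{\rho(k)}2\,n\log n+O(n\log\log n).$$

We first find local restrictions on dags whose arrows are all fixed. We then count thin dags and build many distinguishable networks from them. The main step shows that all other lists are negligible in number.

### 2.2. Fixing every arrow

Call $G$ *tight* if deleting any one arrow changes $I_k(G)$. For $k=1$, this says that the fixing rule [2, Proposition 3], applied to the true graph, fixes every arrow. Every $k$-list belongs to a tight dag, obtained by deleting arrows for as long as the list stays the same.

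*Which arrows cannot be fixed?*

Take $k=1$, a chain $x_1\to x_2\to x_3$, and a common child $x_4$ of these three nodes. After deleting $x_2\to x_4$, the node $x_2$ remains an ancestor of $x_4$, and separating the two requires both $x_1$ and $x_3$. No test of order zero or one notices the deletion.

The general statement follows from [7, Lemma 3.6]. We include a direct proof.

**Proposition 1.** *Let $G^*=G\setminus\{y\to x\}$. Suppose that $y$ is an ancestor of $x$ in $G^*$, and that the moral graph of the subgraph of $G^*$ induced by the ancestors of $x$ has $k+1$ internally disjoint paths from $y$ to $x$. Then $I_k(G^*)=I_k(G)$.*

**Proposition 2.** *A tight dag $G$ has the following properties.*

- *(R1) The ends of an arrow are joined by at most $k$ other internally disjoint directed paths.*
- *(R2) $G[\mathrm{Pa}(x)]$ is thin for every $x$.*
- *(R3) A node and a proper descendant of it have at most $k$ common parents.*

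### 2.3. Counting thin dags

A node of a thin dag is *saturated* if it has exactly $k$ moral neighbours. Choosing $r$ unrelated parents for a node provides about $r\log a$ bits, but uses $\binom{r+1}2$ moral edges. This explains why $\rho(k)$ is close to $\sqrt k$. Its exact value reflects the fact that each node must divide its $k$ moral edges into whole parts.

**Proposition 3.** *There is $\kappa=\kappa(k)>0$ such that at most $2^{O(a)}a^{\rho(k)a-\kappa s}$ thin dags on $a$ labelled nodes have exactly $s$ unsaturated nodes. Moreover, in either setting,*
$$\log M(a)=\rho(k)\,a\log a+O(a\log\log a).$$

### 2.4. Recovering a two-layered network

A *design* consists of a set $A\subseteq U$, the pattern of a thin admissible dag on $A$, and a set of admissible arrows from $A$ to $B=U\setminus A$. All dags realizing a design have the same pattern, and hence the same $k$-list. Let $T(n)$ be the number of designs.

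A design is *generic* if:

- every node of $A$ has a child in $B$;
- for every $b\in B$ and $x\ne b$, some parent of $b$ is distinct from $x$ and nonadjacent to $x$.

**Proposition 4.** *In either setting, $T(n)$ is asymptotic to the corresponding right-hand side in Theorem 1(a), and $(1-o(1))T(n)$ designs are generic. Every admissible dag with the $k$-list of a generic design realizes that design. Different generic designs have different $k$-lists.*

### 2.5. Excluding the other networks

Tight dags need not be two-layered. For instance, every directed tree is tight. The next result shows that such dags contribute only a vanishing share of the lists.

**Proposition 5.** *In either setting, the tight admissible dags that are not two-layered have $o(T(n))$ different patterns.*

## 3. Some particular cases

For $k=1$, a thin dag is a set of disjoint arrows, and its pattern is a matching. Hence
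$$M_1(a)=M_1^\theta(a)=\sum_{0\le i\le a/2}\frac{a!}{2^i\,i!\,(a-2i)!},$$
and both formulas in Theorem 1(a) are fully explicit. The second counts the possible inputs to the first stage of the algorithm in [2].

Table 1 gives the first values of $\rho$. In general $j-1\le\rho(k)<j$, and $\rho(d(d+1))=d$.

*Table 1. The coefficient in Theorem 1(c)*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho(k)$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $12/7$ | $2$ |

If we measure information by the logarithm of the number of outcomes, the roughly $n^3/2$ first order tests add only $(\frac14+o(1))n\log n$ bits to the marginal tests. Second order tests add the same amount again, and third order tests add half as much.

## 4. Concluding remarks

We have determined the asymptotic number of $k$-Markov equivalence classes and shown that almost every one is a single Markov equivalence class. This holds even though low order tests cannot separate all nonadjacent pairs. In a typical design any two nodes of $B$ share linearly many parents, and their nonadjacency is deduced from statements about other pairs.

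The words "almost every" refer to the uniform distribution on lists, under which the networks are dense. The theorem makes no claim about uniformly random dags, sparse networks or sampling errors, and its proof gives no practical rate of convergence. It would be interesting to find the typical structure when the number of arrows is prescribed, or when $k$ grows with $n$.

## Appendix A

**Proposition 1** (an arrow bypassed by a directed path and by $k+1$ disjoint moral paths does not affect the list).

**Proof.** The dags $G$ and $G^*$ have the same ancestor relation, and $I_k(G)\subseteq I_k(G^*)$. Let $|Z|\le k$, and take a path of $G$ between nodes outside $Z$ that is opened by $Z$ and uses $y\to x$. Then $y\notin Z$. It suffices to replace this arrow so as to obtain an opened walk in $G^*$.

If $y$ has no descendant in $Z$, use a directed path from $y$ to $x$ in $G^*$.

Otherwise, let $Z'$ consist of the nodes of $Z$ that are not descendants of $x$. One of the $k+1$ moral paths avoids $Z'$, so $Z'$ opens a path from $y$ to $x$ in $G^*$. Its nodes are ancestors of $\{x,y\}\cup Z'$, so none is a proper descendant of $x$. The path therefore ends with an arrow into $x$ and is also opened by $Z$. Substitute it for $y\to x$. The status of $x$ is unchanged. The node $y$ cannot block the walk, since it lies outside $Z$ and has a descendant in $Z$. $\square$

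**Proposition 2** (tight dags satisfy (R1)–(R3)).

**Proof.** (R1) is immediate from Proposition 1.

For (R2), observe that the moral degree of a childless node is its number of parents, and that each of those parents has at least that moral degree. So if $G[\mathrm{Pa}(x)]$ is not thin, it has a node $y$ with a child and with $k+1$ moral neighbours $z$, all within $G[\mathrm{Pa}(x)]$. Proposition 1 applies to $y\to x$, using the paths $y-z-x$.

For (R3), let $x$ be a proper descendant of $u$, and let $y_0,\dots,y_k$ be common parents. Proposition 1 applies to $y_0\to x$, using $y_0\to u\to\cdots\to x$ and the $k$ moral paths $y_0-y_i-x$. $\square$

**Proposition 3** (the number of thin dags).

**Proof.** Write $\rho=\rho(k)$. Let $\phi$ interpolate $r\mapsto1/(r+1)$ linearly between nonnegative integers. Since $\phi$ is convex, nearly equal parts attain the minimum defining $h$, and $h(m)=m\phi(k/m)$. Thus $h$ is convex, and $h(m)\le1$ if and only if $k\ge m(m-1)$. Consequently $\sigma=h(j+1)-h(j)$ is positive, and
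$$h(m)\ge h(j)+\sigma(m-j)=1+\sigma(m-1-\rho)\qquad(m=1,2,\dots).\tag{1}$$

*Upper bound.* Take a thin dag and a topological ordering. For each node $v$, choose a maximal set $R_v\subseteq\mathrm{Pa}(v)$ that is independent in the moral graph of the dag induced by the predecessors of $v$. Put $r_v=|R_v|$ and $F_v=R_v\cup\{v\}$. The sets $F_v$ are edge-disjoint cliques of the moral graph, because every edge of $F_v$ first appears when $v$ is added.

Suppose $u$ belongs to $m_u$ of these sets. Their values $r_v$ sum to at most the moral degree of $u$, so
$$\sum_{v:\,u\in F_v}\frac1{r_v+1}\ge h(m_u).$$
If $u$ is unsaturated, the right side can be increased by $1/(k(k+1))$, since one of the values can still be raised by one. Sum over $u$. The left sides total $a$, and $\sum_u(m_u-1)=\sum_vr_v$. By (1),
$$\sum_vr_v\le\rho a-\kappa s,\qquad \kappa=\frac1{\sigma k(k+1)}.\tag{2}$$

At each node, label the incident moral edges with distinct numbers from $1$ to $k$. For each $v$, arrange $v$ and its parents in a list, and record:

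- the length of the list, and the positions and names of $v$ and the members of $R_v$;
- for each pair of positions, the two labels of the corresponding moral edge;
- for each unnamed parent, the position of a member of $R_v$ to which it was morally adjacent before $v$ was added.

These records determine the dag. Indeed, suppose two dags have the same records, and use induction along the ordering of the first. An unnamed parent $z$ of $v$ occurs with its designated $p\in R_v$ in an earlier list, which is the same in both dags. The edge $pz$ therefore has the same label at $p$ in both. This label identifies $z$ in the list of $v$ in the second dag too.

Apart from the names in $R_v$, each record has boundedly many possibilities. The upper bound now follows from (2).

*Lower bound.* Since $M_k^\theta(a)\le M_k(a)$, it suffices to construct ordered dags. Write $k=j(j-1)+e$, where $0\le e<2j$. The divisions of $k$ into $j$ and $j+1$ nearly equal parts are as follows.

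| Case | $j$ parts | $j+1$ parts | Common value $q$ |
|---|---|---|---|
| $e<j$ | $e$ equal to $j$, the rest to $q$ | $j-1-e$ equal to $j-2$, the rest to $q$ | $j-1$ |
| $e\ge j$ | $e-j$ equal to $j+1$, the rest to $q$ | $2j-e$ equal to $j-1$, the rest to $q$ | $j$ |

Each division contains $q$, and its other parts contribute at most $1$ to $\sum1/(r_i+1)$.

Form a block of $w$ nodes, where $w$ is a multiple of a suitable constant. Give each node *slots* whose weights are the parts of one of the two divisions. Since $h(j)\le1<h(j+1)$, the two types can be mixed so that
$$\sum_r\frac{c_r}{r+1}=w,\tag{3}$$
where $c_r$ counts the slots of weight $r$. By the definition of $\rho$, there are then $(\rho+1)w$ slots.

Mark one slot at each node so that exactly $c_r/(r+1)$ slots of weight $r$ are marked. This is possible for $r\ne q$, because such a weight occurs in only one type, and $c_r/(r+1)$ is at most the number of nodes of that type. At the remaining nodes mark a slot of weight $q$. Their number is correct by (3).

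Place copies of the block consecutively in the ordering. Outside the first block, a node whose marked slot has weight $r$ makes $r$ requests of weight $r$. There are $rc_r/(r+1)$ such requests per block, exactly the number of unmarked slots of weight $r$. Match them bijectively to those slots in the preceding block, and make the owner of each slot a parent of the requesting node. Merge repeated arrows.

Each slot of weight $r$ accounts for at most $r$ moral neighbours of its owner, so the dag is thin. For each pair of consecutive blocks there are at least $(\rho w)!/(k+1)^{\rho w}$ matchings. A given dag on $a$ nodes arises in at most $2^{O(a)}$ ways, since each request then has boundedly many possible slots.

Take $w\sim a/\log a$ and $\lfloor a/w\rfloor$ blocks, leaving the other nodes isolated. This gives $\log M_k^\theta(a)\ge\rho a\log a-O(a\log\log a)$. $\square$

**Proposition 4** (almost every design is generic and can be recovered from its list).

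**Proof.** *Counting.* In the free setting the formula for $T(n)$ is exact. In both settings, designs with $\big||A|-n/2\big|>n/12$ are negligible, since $M(a)=2^{O(n\log n)}$ and $T(n)\ge2^{\lfloor n^2/4\rfloor}$.

In the ordered setting, sets $A$ of size $a$ correspond to integer partitions $\lambda$ fitting in an $a\times(n-a)$ rectangle. Here $|\lambda|$ counts the pairs in which a node of $B$ precedes a node of $A$, so $a(n-a)-|\lambda|$ arrows from $A$ to $B$ are admissible. The sum of $2^{-|\lambda|}$ over all partitions is $\gamma$, which gives the formula. Its convergence also lets us discard the designs with $|\lambda|\ge n/12$. In those remaining, the first $\ell=\lfloor n/3\rfloor$ nodes lie in $A$ and the last $\ell$ lie in $B$.

In either setting, then, we may assume that $\ell$ nodes of $A$ are admissible parents of all of $B$, and that $\ell$ nodes of $B$ are admissible children of all of $A$. Given $A$ and its pattern, the admissible arrows of a uniformly random design are independent fair coins. The design fails to be generic with probability at most
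$$n2^{-\ell}+n^2(3/4)^{\ell-k-1}=o(1).$$

*Recovery.* Every two-layered dag has the following property:

(S) If $y\in A$ is nonadjacent to $x$, then some $Z\subseteq A$ with $|Z|\le k$ d-separates them.

For $x\in A$, take the parents of the later node. For $x\in B$, take the moral neighbours of $y$ in $G[A]$. These are also its moral neighbours in $G[A\cup\{x\}]$, and $A\cup\{x\}$ contains all its own ancestors.

Let $G$ realize a generic design, and suppose $I_k(G')=I_k(G)$. We show first, arguing as in [14, Lemma 1], that no $b\in B$ has a child $x$ in $G'$. Otherwise, take in $G$ a parent $y\ne x$ of $b$ that is nonadjacent to $x$, and take $Z$ from (S). The set $Z$ does not d-separate $y$ and $b$ in $G$, so it opens a walk between them in $G'$. Appending $b\to x$ contradicts $\langle y,x\mid Z\rangle_{G'}$.

Every arrow of $G'$ therefore starts in $A$. By (S), the skeleton of $G'$ is contained in that of $G$. In particular, nodes of $A$ have at most $k$ parents in $G'$. So nonadjacent nodes of $G'[A]$ can be d-separated by at most $k$ nodes, and $G'[A]$ and $G[A]$ have the same skeleton.

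They also have the same v-structures. For a path $u-z-v$ with nonadjacent ends, $z$ is head to head exactly when it lies outside a given d-separating set of $u$ and $v$.

Thus $G'[A]$ is thin, and (S) applies to $G'$ as well. The two skeletons coincide, and $G'$ realizes the design. Finally, $B$ is exactly the set of childless nodes of any such $G'$, so the list determines the generic design. $\square$

**Proposition 5** (tight dags that are not two-layered have $o(T(n))$ patterns).

**Proof.** Let $C$ denote Kolmogorov complexity [10]. We use two properties. Fewer than $2^{\ell+1}$ objects have complexity at most $\ell$. An object specified by boundedly many successive choices, each from a set of size $2^{O(n^2)}$ computable from the earlier choices, has complexity at most the sum of the logarithms of the set sizes, plus $O(\log n)$.

It suffices to show that, for large $n$, every tight admissible dag $G$ with
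$$C(\text{pattern of }G)\ge\log T(n)-\sqrt n\tag{4}$$
is two-layered. Suppose there is a sequence of counterexamples with $n\to\infty$. By (4) and Proposition 3,
$$C(G)\ge n^2/4+(\rho/2-o(1))\,n\log n.\tag{5}$$

Fix a topological ordering of each $G$, using $\theta$ in the ordered setting. A set depending on $n$ is *large* if it has $\Omega(n)$ nodes, and *small* if it has $o(n)$ nodes. We pass to subsequences when necessary. Each argument excluding a configuration of large sets applies to every subsequence and every choice of nodes, so the resulting $o(n)$ bounds are uniform over the nodes. A small set can be specified with $o(n)$ bits.

*(i) The skeleton is nearly bipartite.* We use two published results.

- For every $\delta>0$ there is $m$ such that every sufficiently large graph with at most $kn^2$ triangles has a partition into at most $m$ parts, and a triangle-free graph on those parts, with all but $\delta n^2$ edges joining adjacent parts. This is the standard consequence of the regularity and triangle counting lemmas [8].
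- A triangle-free graph with $\lfloor n^2/4\rfloor-d$ edges can be made bipartite by deleting at most $d$ edges [4].

By (R1), the skeleton of $G$ has at most $k\binom n2$ triangles. Letting $\delta\to0$ slowly, we obtain a triangle-free graph $F$ on $U$, describable with $o(n^2)$ bits, that contains all but $o(n^2)$ edges of the skeleton. The ordering costs $O(n\log n)$ bits, so $C(G)\le|E(F)|+o(n^2)$.

By (5) and the second result, $U$ splits into two *sides* $U',U''$ with only $o(n^2)$ arrows inside them. Then $C(G)\le|U'||U''|+o(n^2)$, so both sides have $n/2+o(n)$ nodes. Moreover:

(Q) Large sets $Y,Y'$ on opposite sides are joined by $(\frac12+o(1))|Y||Y'|$ arrows.

Otherwise, naming the sets costs $O(n)$ bits and saves $\Omega(n^2)$ bits by Hoeffding's inequality, contradicting (5). In particular, all but $o(n)$ nodes on the side opposite a large set $Y$ have at least $|Y|/3$ neighbours in $Y$.

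*(ii) One side is nearly an interval.* There are no large sets $Y_1,Y_2,Y_3,Y_4$, each preceding the next, that alternate between the sides. If there were, (Q) would give an arrow from some $y_1\in Y_1$ with a large set of children in $Y_2$ to some $y_4\in Y_4$ with a large set of parents in $Y_3$. It would also give $k+1$ disjoint arrows between these two sets, contradicting (R1).

Hence, for some positive integer $m=o(n)$, there are no four such sets of size $m$. Let $K'$ be the interval of the ordering strictly between the first $m$ and the last $m$ nodes of $U'$. Define $K''$ likewise.

Suppose each of $K',K''$ contains $4m$ nodes of the other side. Then $K'\cap K''$ contains $2m$ nodes of each side, and so contains $m$ nodes of one side followed by $m$ of the other. Adding the first $m$ nodes of the latter side and the last $m$ of the former gives four alternating sets, a contradiction.

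Thus one side differs from an interval $J_2$ by a small set. Let $J_1$ and $J_3$ be the nodes before and after $J_2$. If $J_1$ is small, replace $(J_1,J_2,J_3)$ by $(J_1\cup J_2,J_3,\emptyset)$. Now $J_1$ is large, $|J_2|=n/2+o(n)$, and (Q) holds for the sides $J_2$ and $J_1\cup J_3$.

*(iii) Every node has an approximate level.* No node $v$ has large sets of neighbours on both sides. Otherwise, choose large sets of neighbours $Y\subseteq J_i$ and $Y'\subseteq J_{i+1}$, with $Y$ entirely before or entirely after $v$. By (Q), some $y'\in Y'$ has more than $k$ parents in $Y$. If $Y$ precedes $v$, the adjacent nodes $v,y'$ violate (R3). If $Y$ follows $v$, the arrow $v\to y'$ violates (R1).

Call a node *odd* if it has more neighbours inside $J_2$ than outside, and *even* otherwise. By (Q), the set of even nodes differs from $J_2$ by a small set. Consequently every node has only $o(n)$ neighbours of its own parity.

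Properties (Q) and (R3) also give:

(E) A node with a large set of parents in $J_1$ has only $o(n)$ ancestors and descendants in $J_2$.

It follows that, for $i=1,2$, no node has both a large set of parents and a large set of children in $J_i$. For $i=1$, one of the children would have a large set of children in $J_2$. For $i=2$, one of the parents would have a large set of parents in $J_1$. Both contradict (E).

Give an even node level $0$ if it has more children than parents in $J_1$, and level $2$ otherwise. Give an odd node level $1$ if it has more children than parents in $J_2$, and level $3$ otherwise. Nodes of level $0$ are even nodes of $J_1$, so they form a small set.

*(iv) The structure outside an exceptional set.* Put $t=2k+3$. A nonempty set of at most $t$ odd nodes is *bad* if it has fewer than $2^{-t-1}|J_2|$ common neighbours in $J_2$. Define bad sets of even nodes in the same way, using $J_1$. Let $X$ be the union of a maximal family of disjoint bad sets, and let $L_i$ be the set of nodes of level $i$ outside $X$.

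Let $a=n/2+o(n)$ be the number of odd nodes. Given the intervals, the parities and the chosen bad sets, the adjacency matrix between odd and even nodes can be specified with
$$a(n-a)-c\,n|X|+O(1)\tag{6}$$
bits, for a constant $c>0$. Indeed, at least $|X|/(2t)$ of the bad sets have the same parity. They constrain disjoint parts of the matrix. By Hoeffding's inequality, a random matrix satisfies each constraint with probability $2^{-\Omega(n)}$.

No set disjoint from $X$ is bad. Together with (iii), this gives, for $i=0,1$:

(N) Any nonempty set of at most $t$ nodes of $L_i\cup L_{i+2}$ has a large set of common neighbours in $J_{i+1}$ that are children of its nodes in $L_i$ and parents of its nodes in $L_{i+2}$.

We deduce the following facts.

- $G[L_0]$ and $H=G[L_1]$ are thin. A violation would be witnessed by at most $2k+3$ nodes, and a common child of these would contradict (R2).
- There are no arrows inside $L_2$ or $L_3$, by (R3). There are none between $L_i$ and $L_{i+2}$, by (R1) and acyclicity.
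- There are no arrows from $L_2$ to $L_1$ or from $L_3$ to $L_2$, by (E). There are none from $L_3$ to $L_0$, by the ordering.
- A node $v\in L_0$ has at most $k$ parents in $L_1$. Otherwise $k+1$ of them have a large set of common children in $J_2$. Since $v$ has a large set of children in $J_1$, (Q) makes one of those common children a proper descendant of $v$, contradicting (R3).

Thus, apart from at most $2k$ arrows entering each node of $L_0$, every arrow of $G[U\setminus X]$ either belongs to $H$ or goes from a lower level to a higher level of opposite parity.

*(v) Almost all of $J_1$ is saturated in $H$.* The following data describe $G$.

| Data | Bits, at most |
|---|---|
| Intervals, levels and chosen bad sets | $O(n+\lvert X\rvert\log n)$ |
| Adjacencies between opposite parities | $n^2/4-cn\lvert X\rvert+O(1)$ |
| Adjacencies within a parity that meet $X$ | $o(n)\lvert X\rvert$ |
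| Ordering of $X$ and position of each node relative to it | $\lvert X\rvert\log n+n\log(\lvert X\rvert+1)$ |
| Arrows from $U\setminus X$ into $L_0$ | $o(n\log n)$ |
| The dag $H$, with $s$ unsaturated nodes | $(\rho\lvert L_1\rvert-\kappa s)\log n+O(n)$ |

The fourth item directs all arrows meeting $X$, and the last bound is Proposition 3. The terms involving $|X|$ sum to at most $O(n)$.

Since $|L_1|\le n/2+o(n)$ and $\rho>0$, comparison with (5) gives $|L_1|=n/2+o(n)$ and $s=o(n)$. The set $L_1$ avoids $J_3$ and meets $J_2$ in a small set. Therefore $J_3$ and $L_3$ are small, and the set of saturated nodes of $H$ differs from $J_1$ by a small set.

*(vi) Every node has $o(n)$ children in $J_1$.* Suppose $u$ has a large set of children there. Then $u\notin L_1$, since $H$ is thin, and $u$ has a child $y'$ saturated in $H$. If $y'$ has a child in $H$, put $y=y'$. Otherwise, let $y$ be a parent of $y'$ in $H$, which exists because $k\ge1$. In both cases $y$ is saturated and has a child in $H$.

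Let $Y$ consist of $y$ and its $k$ moral neighbours in $H$. This set includes $y'$ and all children of $y$ in $H$. Choose a child $w$ of $u$ in $L_1\setminus Y$. By (N), the nodes of $Y\cup\{w\}$ have a common child $x$.

After deleting $y\to x$, the node $y$ is still an ancestor of $x$. The moral graph of the ancestors of $x$ contains the $k$ paths $y-z-x$ with $z\in Y\setminus\{y\}$, and also the path $y-u-w-x$. Proposition 1 contradicts tightness.

In particular, $L_0=\emptyset$ by (N).

*(vii) The exceptional set is empty.* We now describe the pattern of $G$ more economically. Put $\beta=\binom na$ in the free setting and $\beta=1$ in the ordered setting. Then
$$T(n)\ge\beta M(a)2^{a(n-a)}.$$

The parities cost $\log\beta+o(n)$ bits, because in the ordered setting the odd nodes differ from an initial interval by a small set. Given the parities, the sets $J_1,J_2,J_3,L_3$ cost $o(n)$ bits, and the chosen bad sets cost $O(|X|\log n)$ bits.

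Next give the matrix in (6) and the pattern of $H$. The latter costs at most $\log M(a)$ bits, since $M$ is nondecreasing. Finally give the following data, at a total cost of $o(n)|X|$ bits.

- The adjacencies within a parity that meet $X$.
- The directions of all arrows meeting $X$. For each node of $X$ and each $i=1,2$, all but $o(n)$ of its arrows to or from $J_i$ have the same direction by (iii), and $J_3$ is small.
- The directions of the arrows of $H$ that meet a child of a node of $X$. By (v) and (vi), each node of $X$ has $o(n)$ children in $H$, each meeting at most $k$ arrows of $H$.

We now know the skeleton and the directions of all arrows outside $H$. A v-structure with both arrows in $H$ is known from the pattern of $H$. If exactly one of its arrows is in $H$, the other comes from $X$, so the last item covers it. The pattern of $G$ is therefore determined, and
$$C(\text{pattern of }G)\le\log T(n)+o(n)-(c-o(1))\,n|X|.$$
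By (4), $X=\emptyset$ for large $n$. All arrows of $G$ now lie inside $L_1$, go from $L_1$ to $L_2$, or go from $L_2$ to $L_3$.

*(viii) The last level is empty.* Suppose $x\in L_3$, and obtain $G^*$ by deleting one arrow into $x$. We claim that no set $Z$ of at most $k$ nodes d-separates $x$ from another node $u$ in $G^*$.

If $u$ is odd, (N) gives a large set of paths $u-z\to x$, so one of them is opened. If $u$ is even, it has a parent $u'\in L_1\setminus Z$, and (N) gives an opened path $u\leftarrow u'\to z\to x$. This proves the claim.

Nor can $x$ occur in the conditioning set $Z$ of a statement of $I_k(G^*)$. Since $x$ is childless, two paths into $x$ opened by $Z\setminus\{x\}$ join to form a walk opened by $Z$.

So no statement of $I_k(G^*)$ mentions $x$. Statements not mentioning the childless node $x$ are the same in $G$ and $G^*$. Hence $I_k(G^*)=I_k(G)$, contradicting tightness.

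Thus $L_3=\emptyset$, and $G$ is two-layered with $A=L_1$ and $B=L_2$. This contradicts the choice of the sequence. $\square$

**Theorem 1** (the number and typical structure of $k$-lists).

**Proof.** Every list belongs to a tight admissible dag and is determined by its pattern. Two-layered dags have at most $T(n)$ patterns, so Proposition 5 gives $N(n)\le(1+o(1))T(n)$. Proposition 4 supplies $(1-o(1))T(n)$ distinct lists, each with the property in (b), and evaluates $T(n)$. This proves (a) and (b).

By (a) and Proposition 3,
$$\log N(n)=\max_{1\le a\le n}\big\{a(n-a)+\rho(k)\,a\log a\big\}+O(n\log\log n).$$
Taking $a=\lfloor n/2\rfloor$ gives the lower bound in (c). Replacing $\log a$ by $\log n$ and maximizing the resulting quadratic gives the upper bound. $\square$

## References

[1] J. Balogh, B. Bollobás, M. Simonovits, The typical structure of graphs without given excluded subgraphs, Random Structures Algorithms 34 (2009) 305–318.

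[2] L.M. de Campos, J.F. Huete, A new approach for learning belief networks using independence criteria, Internat. J. Approximate Reasoning 24 (2000) 11–37.

[3] P. Erdős, P. Frankl, V. Rödl, The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent, Graphs Combin. 2 (1986) 113–121.

[4] Z. Füredi, A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity, J. Combin. Theory Ser. B 115 (2015) 66–71.

[5] S.B. Gillispie, M.D. Perlman, Enumerating Markov equivalence classes of acyclic digraph models, in: Proceedings of UAI, 2001, arXiv:1301.2272.

[6] D.J. Kleitman, B.L. Rothschild, Asymptotic enumeration of partial orders on a finite set, Trans. Amer. Math. Soc. 205 (1975) 205–220.

[7] M. Kocaoglu, Characterization and learning of causal graphs with small conditioning sets, in: Proceedings of NeurIPS, 2023, arXiv:2301.09028.

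[8] J. Komlós, M. Simonovits, Szemerédi's regularity lemma and its applications in graph theory, in: Combinatorics, Paul Erdős is Eighty, vol. 2, János Bolyai Math. Soc., Budapest, 1996, pp. 295–352.

[9] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491–505.

[10] M. Li, P. Vitányi, An Introduction to Kolmogorov Complexity and Its Applications, third ed., Springer, New York, 2008.

[11] D. Schmid, A. Sly, On the number and size of Markov equivalence classes of random directed acyclic graphs, arXiv:2209.04395, 2022.

[12] J. Textor, A. Idelberger, M. Liśkiewicz, Learning from pairwise marginal independencies, in: Proceedings of UAI, 2015, arXiv:1508.00280.

[13] T. Verma, J. Pearl, Equivalence and synthesis of causal models, in: Proceedings of UAI, 1990.

[14] M. Wienöbst, M. Liśkiewicz, Recovering causal structures from low-order conditional independencies, in: Proceedings of AAAI, 2020, arXiv:2010.02675.
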